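\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\title{Rate-optimal demagnetization and open-loop remnant control of symmetric Preisach operators by Chebyshev pulse trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newenvironment{proof}{\vspace{.1cm}\noindent{\sc Proof.}\ }{$\hfill\Box$\vspace{.1cm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Id}{{\rm Id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a fixed train of $n$ pulses can set the remnant of a Preisach operator when the weighting function and the past input (within the operating range) are unknown and nothing is measured. We give an explicit train that leaves exactly zero remnant for every symmetric weighting function that is a polynomial of degree at most $n-2$ on the operating range. Up to sign, it is the only such train. Its worst-case remnant is optimal up to constant factors both for symmetric $C^s$ weights, where it is of order $n^{-s-1}$, and for symmetric weights analytic in Bernstein ellipses, where it is of order $\rho^{-n}/n$. The customary linear envelope can leave a remnant of order $n^{-2}$ even for analytic symmetric weights, and without symmetry no train improves on that order. We prove that exponential accuracy persists in statically coupled networks of symmetric analytic operators, under a sector condition which makes all local inputs move in the direction of the drive.
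\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{F}{erromagnetic} and ferroelectric materials retain part of their response after the applied field has been removed. This \emph{remnant} is the useful output of a set-and-forget actuator, and it is a source of error in a magnetic shield or a precision magnet. The standard description of its dependence on the input history is the Preisach operator, for which we refer to \cite{Mayergoyz,BrokateSprekels}.

In the control literature, the remnant is programmed by trains of pulses \cite{Torres,VJP}. Vasquez-Beltran, Jayawardhana and Peletier \cite{VJP} formulate this as a set-point problem, derive sector bounds for the remnant as a function of the pulse amplitude, and correct each amplitude by the last measured error. Newton and secant corrections are studied in \cite{Keulen}, and an application to deformable mirrors is described in \cite{Huisman}. These algorithms need repeated measurements, and the pulses that they find are tuned to the particular operator being measured.

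A different problem arises when there is no sensor, or when one input has to serve a whole population of unlike elements. Its classical instance is demagnetization, also called degaussing or depoling, where an alternating input of decreasing amplitude should bring every remnant to zero. In theoretical work, the demagnetized state is usually obtained as a limit of vanishing amplitude decrements \cite{Langvagen}. Practice follows the same rule: the decrement is made as small as possible \cite{Thiel}, and magnetically shielded rooms are treated with linear envelopes of about a thousand cycles, at a substantial cost in measurement time \cite{Altarev}. For a smooth Preisach operator, $n$ linearly decreasing pulses can leave a remnant of order $n^{-2}$ (see Section~\ref{sec:example}). We are not aware of an earlier result that determines the best accuracy attainable with $n$ pulses, or an envelope that attains it.

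In this paper, we answer both questions up to constant factors for symmetric Preisach operators, that is, for operators that treat the two signs of the input alike. With the maximal amplitude normalized to one, the answer is the alternating train with amplitudes
\begin{equation}\label{eq:intro}
a_0=1,\qquad a_{k-1}+a_k=1+\cos\frac{k\pi}{n+1},
\end{equation}
which we call the \emph{Chebyshev train}. It contains no material parameter. Our results go beyond the works above in three ways. Firstly, Theorem~\ref{thm:exact} shows that this train leaves exactly zero remnant for all symmetric polynomial weights of degree at most $n-2$, and that up to sign no other $n$ pulses do. These weights form a space of dimension $\lfloor n^2/4\rfloor$, so $n$ amplitudes satisfy quadratically many independent conditions. Secondly, Theorem~\ref{thm:rates} shows that the same train attains the minimax rate for each of the classes of $C^s$ and analytic symmetric weights defined there. In the analytic case the error is exponentially small, and it is asymptotically within a factor $8$ of the best possible. Thirdly, Theorem~\ref{thm:network} shows that exponential accuracy survives a class of static interactions between operators, which for non-negative weights includes a common demagnetizing field of any strength. In addition, Proposition~\ref{prop:setpoint} treats non-zero set-points, and Proposition~\ref{prop:butterfly} shows that symmetry is essential: for a weight of butterfly type \cite{Butterfly}, no train does better than order $n^{-2}$.

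Several classical ideas enter the proofs. For weights that depend only on the relay width, exactness and uniqueness reduce to the orthogonality of a Chebyshev sign function to polynomials, which goes back to Korkin and Zolotarev (see \cite[Ch.~3]{DeVoreLorentz}). The passage to two variables uses the aliasing formula of the trapezoidal rule \cite{TrefethenWeideman} along a closed trigonometric curve, in the spirit of the generating curve of the Padua points \cite{Padua}. The truncation used for networks is modeled on analytic averaging \cite{Neishtadt}. Finally, topological theorems bisect $n$ given measures with about $n$ cuts or staircase turns \cite{HobbyRice,Karasev}. They spend one parameter for each condition, and so they do not give the exactness found here.

\section{PRELIMINARIES}\label{sec:prelim}

We write $|\cdot|$ for the maximum norm of a vector and $\hat G_l$ for the Fourier coefficients of a $2\pi$-periodic function $G(\theta)=\sum_l\hat G_le^{il\theta}$. Inputs are continuous and piecewise monotone.

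\subsection{The Preisach hysteresis operator}

Let $P=\{(\alpha,\beta)\in\R^2\mid\alpha\ge\beta\}$. The relay $\mathcal R_{\alpha,\beta}$ takes the value $+1$ when $u>\alpha$, takes the value $-1$ when $u<\beta$, and otherwise keeps its value. The two groups of relays are separated by a monotone curve, the interface. For an integrable weighting function $\mu$ of arbitrary sign and an initial interface $L_0$, the Preisach operator is
\[
\big(\mathcal P(u,L_0)\big)(t)=\iint_P\mu(\alpha,\beta)\,\big(\mathcal R_{\alpha,\beta}(u,L_0)\big)(t)\dd\alpha\dd\beta .
\]
We call $\mu$ \emph{symmetric} if $\mu(\alpha,\beta)=\mu(-\beta,-\alpha)$. In the \emph{virgin state}, the relay $\mathcal R_{\alpha,\beta}$ has the value $-\sgn(\alpha+\beta)$, so that the output of a symmetric operator is zero.

We scale the operating range to $|u|\le1$. Such inputs never move a relay outside the triangle $T=\{-1\le\beta\le\alpha\le1\}$ away from its virgin value. Accordingly, we call $L_0$ \emph{admissible} if it passes through the origin and all relays outside $T$ have their virgin values. This covers every history that starts from the virgin state, stays in the operating range and ends at $u=0$. If $\mu$ vanishes outside $T$, the condition on the outer relays is immaterial.

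When $u=0$, only the relays with $0\le\alpha\le1$ and $-1\le\beta\le0$ can differ from their virgin values. We label them by $(\xi,\eta)=(\alpha,-\beta)\in Q:=[0,1]^2$ and put
\[
\nu(\xi,\eta):=\mu(\xi,-\eta).
\]
Symmetry of $\mu$ gives $\nu(\xi,\eta)=\nu(\eta,\xi)$. Until Section~\ref{sec:network}, regularity assumptions concern only $\nu$ on $Q$. We denote the relay values on $Q$ by $\chi(\xi,\eta)$, and the virgin values by $\chi_0=\sgn(\eta-\xi)$.

\subsection{The open-loop remnant control problem}

As in \cite{VJP}, the input is a sequence of triangular pulses with signed amplitudes $w=(w_0,w_1,\dots)$. We write $\gamma(w,L_0)$ for the output after the last pulse. A pulse $w_k>0$ sets $\chi=1$ on $\{\xi<w_k\}$, and a pulse $w_k<0$ sets $\chi=-1$ on $\{\eta<-w_k\}$. We say that the pulse \emph{acts} on these relays. Any input that starts and ends at zero and changes sign at most $n-1$ times has the same effect as some $n$ pulses. Hence our results also apply to $n$ half-periods of a modulated sinusoid.

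For $r\in[0,1]$, let $\gamma^\circ(r)$ be the remnant left by one pulse of amplitude $r$ applied to the virgin state. That pulse produces $\chi=1$ on $[0,r]^2$ and $\chi=\chi_0$ elsewhere, up to a null set. For symmetric $\mu$, therefore,
\begin{equation}\label{eq:virgin}
\gamma^\circ(r)=\iint_{[0,r]^2}\nu\dd\xi\dd\eta .
\end{equation}
The problem is to choose $w$, independently of $\mu$ and $L_0$, such that $\gamma(w,L_0)$ is close to $\gamma^\circ(r)$. Demagnetization is the case $r=0$. For a class $\mathcal F$ of functions $\nu$, the best accuracy of demagnetization with $n$ pulses is
\begin{equation}\label{eq:minimax}
R_n(\mathcal F):=\inf_{w\in[-1,1]^n}\ \sup_{\nu\in\mathcal F}\ \sup_{L_0\text{ admissible}}\big|\gamma(w,L_0)-\gamma^\circ(0)\big| .
\end{equation}

\section{THE PROPERTIES OF THE REMNANT AFTER A PULSE TRAIN}\label{sec:properties}

This section expresses the remnant error through squares placed along the diagonal of $Q$. Define
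\[
S(a,a'):=\int_{a'}^{a}\!\int_{a'}^{a}\nu(\xi,\eta)\dd\xi\dd\eta .
\]
For every $\nu$ we have $S(a,a')=S(a',a)$ and $S(a,a)=0$. We begin with alternating trains of decreasing amplitude.

\begin{lemma}\label{lem:alternating}
Let $1=a_0>a_1>\dots>a_n=r\ge0$, let $w_k=(-1)^{n-k}a_k$ for $0\le k\le n$, and put $J_k=(a_{k+1},a_k)$. Then, for every admissible $L_0$,
\begin{equation}\label{eq:error}
\gamma(w,L_0)-\gamma^\circ(r)=\Lambda(\nu)-\sum_{k=0}^{n-1}\iint_{J_k^2}\chi_0\nu ,
\qquad
\Lambda(\nu):=\sum_{k=0}^{n-1}(-1)^{n-k}S(a_k,a_{k+1}).
\end{equation}
If $\nu$ is symmetric, the error equals $\Lambda(\nu)$.
\end{lemma}

\begin{proof}
Put $J_n=(0,r)$, and take $\xi\in J_j$ and $\eta\in J_l$. The positive pulses that act on this relay are those with $k\le j$, and the negative ones are those with $k\le l$. If $j=l$, the last pulse to act is $w_j$. If $j>l$, one of $w_{j-1},w_j$ is positive, and it comes after every negative pulse that acts. Thus $\chi=1=\chi_0$. In the same way $\chi=-1=\chi_0$ if $j<l$. The final state therefore differs from the one defining $\gamma^\circ(r)$ only on the squares $J_k^2$ with $k<n$, where it equals $(-1)^{n-k}$. This gives \eqref{eq:error}. For symmetric $\nu$, the function $\chi_0\nu$ is antisymmetric and has zero integral over each square.
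\end{proof}

For lower bounds we have to allow arbitrary signs and amplitudes, in any order. The next lemma reduces such trains to a question in one variable.

\begin{lemma}\label{lem:arbitrary}
For every $w\in[-1,1]^n$ there are an admissible $L_0$ and a partition $1=d_0>\dots>d_{n'}=0$, with $n'\le n$, such that the final state $\chi$ has a constant value $\varepsilon_k$ on each square $(d_{k+1},d_k)^2$. Write $\varepsilon(\xi)=\varepsilon_k$ and $\Delta(\xi)=\Delta_k:=d_k-d_{k+1}$ on $(d_{k+1},d_k)$. If $\nu(\xi,\eta)=\frac12(f(\xi)+f(\eta))$ with $f$ continuous and $\varepsilon f\ge0$, then
\begin{equation}\label{eq:lower}
\gamma(w,L_0)-\gamma^\circ(0)\ge\int_0^1\Delta(\xi)\,|f(\xi)|\dd\xi .
\end{equation}
\end{lemma}

\begin{proof}
Let $w_{k^*}$ be a pulse of largest modulus. Take the initial state to be constant on $Q$, with the sign of $w_{k^*}$ (either sign if $w=0$). Let $d_1,\dots,d_{n'-1}$ be the distinct values in $(0,1)$ among the $|w_k|$ with $k\ne k^*$. All relays of a diagonal square are acted on by the same pulses, with one possible exception. The exception is the top square when $d_1<|w_{k^*}|<1$. There only $w_{k^*}$ can act, and it leaves the initial value unchanged. Hence $\chi$ is constant on each square.

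The function $\chi$ is non-increasing in $\xi$ and non-decreasing in $\eta$, because every pulse preserves this property. Consequently, one of the numbers $\chi(\xi,\eta)$ and $\chi(\eta,\xi)$ is at least $\chi(\xi,\xi)=\varepsilon(\xi)$, and the other is at most $\varepsilon(\xi)$. So one of them equals $\varepsilon(\xi)$, and
\[
\tfrac12\,\varepsilon(\xi)\big(\chi(\xi,\eta)+\chi(\eta,\xi)\big)\ge0 ,
\]
with value one when $\xi$ and $\eta$ lie in the same interval. Since $\nu$ is symmetric, the left side of \eqref{eq:lower} equals $\iint_Q\chi\nu=\frac12\iint_Qf(\xi)\big(\chi(\xi,\eta)+\chi(\eta,\xi)\big)$, and \eqref{eq:lower} follows.
\end{proof}

\section{THE CHEBYSHEV TRAIN FOR THE REMNANT CONTROL}\label{sec:chebyshev}

From now on, $N=n+1$ and $h=\pi/N$. For $r\in[0,1)$, the \emph{Chebyshev train} is
\begin{equation}\label{eq:train}
w_k=(-1)^{n-k}a_k,\qquad a_k=\varphi\big((k+\tfrac12)h\big),\qquad
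\varphi(\theta):=r+\frac{1-r}{2}\Big(1+\frac{\cos\theta}{\cos(h/2)}\Big),
\end{equation}
for $0\le k\le n$. The amplitudes decrease from $a_0=1$ to $a_n=r$. When $r=0$, the last pulse is void and we obtain the $n$ pulses \eqref{eq:intro}. We shall use the identities
\begin{align}
\varphi(\theta-\tfrac h2)+\varphi(\theta+\tfrac h2)&=2A(\theta),\qquad A(\theta):=r+(1-r)\cos^2(\theta/2),\label{eq:sum}\\
\varphi(\theta-\tfrac h2)-\varphi(\theta+\tfrac h2)&=(1-r)\tan(h/2)\sin\theta .\label{eq:diff}
\end{align}
The purpose of this choice is that the amplitudes, followed by their mirror image in time, sample one full period of a cosine. The alternating sum in \eqref{eq:error} then has no end terms, and the following form of the aliasing formula applies.

\begin{lemma}\label{lem:alias}
Let $G$ be even, $2\pi$-periodic, holomorphic and bounded by $M$ in the strip $|\im\theta|<\sigma$, and let $G(0)=G(\pi)=0$. Then
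\[
\sum_{j=1}^{n}(-1)^jG(jh)=N\sum_{l\text{ odd}}\hat G_{lN},
\]
where $l$ runs over the odd integers of both signs. The modulus of this sum is at most $NM/\sinh(N\sigma)$.
\end{lemma}

\begin{proof}
The left side is half of the same sum over $0\le j<2N$. The sum $\sum_{j=0}^{2N-1}(-1)^je^{ikjh}$ equals $2N$ if $k$ is an odd multiple of $N$, and vanishes otherwise. The bound follows from $|\hat G_k|\le Me^{-\sigma|k|}$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] If $\nu$ is a symmetric polynomial of total degree at most $n-2$, then the Chebyshev train gives $\gamma(w,L_0)=\gamma^\circ(r)$ for every admissible $L_0$ and every $r\in[0,1)$.
\item[(ii)] If $w\in[-1,1]^n$ gives $\gamma(w,L_0)=\gamma^\circ(0)$ for all these $\nu$ and $L_0$, then $w$ or $-w$ is the Chebyshev train with $r=0$. No $w\in[-1,1]^n$ has this property for degree $n-1$.
\end{enumerate}
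\end{theorem}

\begin{proof}
(i) Define
\begin{equation}\label{eq:G}
G(\theta):=S\big(\varphi(\theta-\tfrac h2),\varphi(\theta+\tfrac h2)\big).
\end{equation}
Replacing $\theta$ by $-\theta$ exchanges the two arguments, so $G$ is even. The arguments coincide at $\theta=0$ and $\theta=\pi$, so $G$ vanishes there. Moreover $G(jh)=S(a_{j-1},a_j)$, which gives
\begin{equation}\label{eq:LambdaG}
\Lambda(\nu)=(-1)^N\sum_{j=1}^n(-1)^jG(jh).
\end{equation}
If $\nu$ is any polynomial of degree at most $n-2$, then $S$ has degree at most $n$, and $G$ is a trigonometric polynomial of degree less than $N$. Lemma~\ref{lem:alias} gives $\Lambda(\nu)=0$, and Lemma~\ref{lem:alternating} proves (i).

(ii) Apply Lemma~\ref{lem:arbitrary} to $w$. Let $f$ be a polynomial whose zeros are simple and are exactly the sign changes of $\varepsilon$, normalized so that $\varepsilon f\ge0$. Its degree is at most $n'-1\le n-1$, and \eqref{eq:lower} gives a positive error. This rules out degree $n-1$. It also shows that exactness for degree $n-2$ forces $n'=n$ and $\varepsilon_k=-\varepsilon_{k-1}$ for all $k\ge1$.

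The largest modulus of a pulse must be one. Otherwise no pulse acts on the relays near $(1,1)$, and for $\nu\equiv1$ the two constant initial states give different remnants. Thus the moduli of the pulses are exactly $d_0,\dots,d_{n-1}$, and $\varepsilon_k$ is the sign of the latest pulse of modulus at least $d_k$. Since $\varepsilon_k\ne\varepsilon_{k-1}$, the pulse of modulus $d_k$ comes after all larger pulses and has sign $\varepsilon_k$. Hence $w$ alternates in sign and has decreasing amplitudes $d_k$.

Now take $\nu=f'(\xi+\eta)$, where $f$ is any polynomial of degree at most $n-1$. Then $S(a,a')=\int_{a+a'}^{2a}f-\int_{2a'}^{a+a'}f$. Lemma~\ref{lem:alternating}, or its mirror image for $-w$, gives
\[
0=\sum_{k=0}^{n-1}(-1)^kS(d_k,d_{k+1})=\int_0^2\psi(x)f(x)\dd x .
\]
Here $\psi$ takes the values $\pm1$, equals $1$ near $x=2$, and changes sign exactly at the points $x_k=d_k+d_{k+1}$, $0\le k<n$. Let $\psi$ and $\tilde\psi$ belong to two exact trains, labeled so that $x_0\ge\tilde x_0$, and choose $f=\prod_{k=1}^{n-1}(x-x_k)$. The difference $\psi-\tilde\psi$ vanishes on $(x_0,2)$. On $(0,x_0)$ it is $0$ or $2\psi$, and $\psi f$ has constant sign there. Therefore $\int(\psi-\tilde\psi)f=0$ implies $\psi=\tilde\psi$. The points $x_k$ and the value $d_0=1$ determine all amplitudes, and by (i) they are those of the Chebyshev train.
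\end{proof}

Let $E_d(\nu)$ denote the uniform distance on $Q$ from $\nu$ to the polynomials of total degree at most $d$. By \eqref{eq:diff} and $\tan(h/2)\le2/N$, the squares $J_k^2$ of the Chebyshev train have sides at most $2/N$, and their total area is $(1-r)^2\frac N2\tan^2\frac h2\le\frac2N$. Since $\Lambda$ annihilates all polynomials of degree at most $n-2$, every continuous $\nu$ satisfies
\begin{equation}\label{eq:lebesgue}
|\Lambda(\nu)|\le\frac{2}{n+1}\,E_{n-2}(\nu).
\end{equation}
Thus the train profits from whatever smoothness the material has.

To compare it with all other trains, we introduce two families of classes. For an integer $s\ge1$, let $\mathcal C^s$ consist of the symmetric $\nu\in C^s(Q)$ whose partial derivatives of orders $0,\dots,s$ are bounded by one. For $\rho>1$, let $U_\rho=\{\frac12(1+\cos\theta)\mid|\im\theta|<\log\rho\}$ be the open Bernstein ellipse with foci $0$ and $1$. Let $\mathcal A_\rho$ consist of the symmetric $\nu$ that extend holomorphically to $U_\rho\times U_\rho$ with modulus at most one. We write $R_n^{\rm Ch}(\mathcal F)$ for the supremum in \eqref{eq:minimax} when $w$ is the Chebyshev train with $r=0$.

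\begin{theorem}\label{thm:rates}
For every $s\ge1$ there are $c_s,C_s>0$ such that, for $n\ge2$,
\begin{equation}\label{eq:rateCs}
c_s\,n^{-s-1}\le R_n(\mathcal C^s)\le R_n^{\rm Ch}(\mathcal C^s)\le C_s\,n^{-s-1}.
\end{equation}
For every fixed $\rho>1$,
\begin{equation}\label{eq:rateA}
\frac{\pi^2}{16}\,\frac{\rho^{1-n}}{n}\le R_n(\mathcal A_\rho)\le R_n^{\rm Ch}(\mathcal A_\rho)\le\Big(\frac{\pi^2}{2}+o(1)\Big)\frac{\rho^{1-n}}{n}\qquad(n\to\infty).
\end{equation}
Both upper bounds also hold for $|\gamma(w,L_0)-\gamma^\circ(r)|$ with the train \eqref{eq:train}, uniformly in $r\in[0,1)$.
\end{theorem}

\begin{proof}
\emph{Finite smoothness.} Jackson's theorem on a square \cite[Ch.~5]{Timan} states that $E_d(\nu)\le C_s'(d+1)^{-s}$ if $\nu\in C^s(Q)$ has all derivatives up to order $s$ bounded by one. With \eqref{eq:lebesgue}, this gives the upper bound. For the lower bound, fix a non-zero smooth function $\zeta\ge0$ that is supported in $(0,1)$ and has derivatives up to order $s$ bounded by one. Given $w$, use Lemma~\ref{lem:arbitrary} with
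\[
f(\xi)=\sum_k\varepsilon_k\Delta_k^s\,\zeta\big((\xi-d_{k+1})/\Delta_k\big).
\]
The resulting $\nu$ lies in $\mathcal C^s$. The error is at least $\sum_k\Delta_k^{s+2}\int\zeta\ge n^{-s-1}\int\zeta$, because at most $n$ numbers $\Delta_k$ add up to one.

\emph{Analytic upper bound.} Put $\sigma_0=\log\rho$. For large $n$, define $\sigma>0$ by $\cosh\sigma=\cos(h/2)\cosh\sigma_0$. Then $\sigma=\sigma_0-O(h^2)$, and $\tanh\sigma\le\tanh\sigma_0$ gives $\sinh\sigma\le\cos(h/2)\sinh\sigma_0$. Comparing semi-axes, we see that for $r=0$ the function $\varphi$ maps the strip $|\im\theta|<\sigma$ into $U_\rho$. The same holds for $r>0$, since $U_\rho$ is convex and contains $1$.

By convexity again, $S(a,a')$ extends holomorphically to $U_\rho\times U_\rho$ through integration along segments, with $|S(a,a')|\le|a-a'|^2$. By \eqref{eq:diff}, the function \eqref{eq:G} is bounded in the strip by $\tan^2(h/2)\cosh^2\sigma_0$. Lemma~\ref{lem:alias} and \eqref{eq:LambdaG} yield
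\[
|\Lambda(\nu)|\le\frac{N\tan^2(h/2)\cosh^2\sigma_0}{\sinh(N\sigma)}
=(1+o(1))\,\frac{\pi^2}{8}(1+\rho^{-2})^2\,\frac{\rho^{1-n}}{n},
\]
which implies the upper bound in \eqref{eq:rateA}.

\emph{Analytic lower bound.} For $d\in(0,1)$, let $\Theta_d$ be the conformal map from $U_\rho$ onto the unit disc with $\Theta_d(d)=0$ and $\Theta_d'(d)>0$. It is real and increasing on $[0,1]$. Let $\omega(\xi)=1/(\pi\sqrt{\xi(1-\xi)})$ be the arcsine density. We claim that
\begin{equation}\label{eq:green}
\int_0^1\omega\log|\Theta_d|=-\log\rho,\qquad\int_0^1\omega\log\frac1\omega=\log\frac\pi4 .
\end{equation}
To see this, take means over $x\in[0,2\pi]$ along the curves $z=\frac12(1+\cos(x+iy))$. For $y=0$, such a mean is the integral against $\omega$. By Jensen's formula, the mean of $\log|z-d|$ is $|y|-\log4$ for every $d\in[0,1]$. The cases $d=0$ and $d=1$ give the second identity. The function $\log|\Theta_d(z)/(z-d)|$ is harmonic in $U_\rho$, so its mean is affine and even in $y$, and hence constant. Letting $y\to\log\rho$, where $|\Theta_d|\to1$, gives the first identity.

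Given $w$, let $f=\pm\prod_d\Theta_d$, where $d$ runs over the at most $n-1$ sign changes of $\varepsilon$ in Lemma~\ref{lem:arbitrary}, and the sign is chosen so that $\varepsilon f\ge0$. The resulting $\nu$ lies in $\mathcal A_\rho$. Jensen's inequality gives $\int\omega\log\frac{1}{\Delta\omega}\le\log\int\frac1\Delta\le\log n$, that is, $\int\omega\log\Delta\ge\log\frac{\pi}{4n}$. A second application gives
\[
\int_0^1\Delta|f|\ge\exp\int_0^1\omega\log\frac{\Delta|f|}{\omega}\ge\frac{\pi}{4n}\cdot\rho^{1-n}\cdot\frac\pi4 .
\]
Together with \eqref{eq:lower}, this completes the proof.
\end{proof}

The lower bounds do not depend on weights that change sign. If $\nu$ is one of the test weights above, then $\frac12(1\pm\nu)$ are non-negative members of the same class, and one of them has at least half the error of $\nu$. Symmetry, on the other hand, cannot be dropped. The next proposition uses the weight $\mu=-(\alpha+\beta)$ on $T$. It has opposite signs on the two sides of the virgin interface, which is the sign pattern associated with butterfly loops \cite{Butterfly}.

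\begin{proposition}\label{prop:butterfly}
Let $\mathcal B$ consist of all $\nu\in C^1(Q)$, symmetric or not, that are bounded by one together with their first partial derivatives. There is a constant $C$ such that, for $n\ge2$,
\[
\frac1{3n^2}\le R_n(\{\eta-\xi\})\le R_n(\mathcal B)\le R_n^{\rm Ch}(\mathcal B)\le\frac C{n^2}.
\]
\end{proposition}

\begin{proof}
For $\nu=\eta-\xi$ we have $\gamma^\circ(0)-\gamma(w,L_0)=\iint_Q(\chi_0-\chi)(\eta-\xi)$, with a non-negative integrand. Each square of Lemma~\ref{lem:arbitrary} contributes $\Delta_k^3/3$, and $\sum_k\Delta_k^3\ge n^{-2}$. For the upper bound, $\Lambda(\nu)=O(n^{-2})$ by \eqref{eq:lebesgue} and Jackson's theorem. Since $|\nu(\xi,\eta)-\nu(\eta,\xi)|\le2|\xi-\eta|$, the other sum in \eqref{eq:error} has modulus at most $\frac13\sum_k(a_k-a_{k+1})^3\le4/(3N^2)$.
\end{proof}

We next return to the set-point problem of \cite{VJP}. Without a sensor, a non-zero set-point requires a nominal model, and the model error limits the accuracy. The Chebyshev train attains this limit up to the term \eqref{eq:lebesgue}.

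\begin{proposition}\label{prop:setpoint}
Consider symmetric weighting functions that are continuous on $Q$. Let $\nu_0\ge0$ be a nominal one, and let $0<\delta<1$, $n\ge2$ and $0\le\gamma_d<\iint_Q\nu_0$. Choose $r$ with $\iint_{[0,r]^2}\nu_0=\gamma_d$. If $|\nu-\nu_0|\le\delta\nu_0$, then for every admissible $L_0$ the train \eqref{eq:train} gives
\[
|\gamma(w,L_0)-\gamma_d|\le\delta\gamma_d+\frac{2}{n+1}E_{n-2}(\nu).
\]
No fixed train, of any length, has an error smaller than $\delta\gamma_d$ for all such $\nu$.
\end{proposition}

\begin{proof}
By \eqref{eq:virgin}, $|\gamma^\circ(r)-\gamma_d|\le\delta\gamma_d$, so the bound follows from Lemma~\ref{lem:alternating} and \eqref{eq:lebesgue}. If a train leaves the remnant $g$ for $\nu_0$, then it leaves $(1\pm\delta)g$ for $(1\pm\delta)\nu_0$. The identity
\[
(1-\delta)\big((1+\delta)g-\gamma_d\big)+(1+\delta)\big(\gamma_d-(1-\delta)g\big)=2\delta\gamma_d
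\]
shows that one of the two errors is at least $\delta\gamma_d$.
\end{proof}

Negative set-points are obtained by reversing all signs.

\section{THE REMNANT CONTROL OF COUPLED OPERATORS}\label{sec:network}

In a device, a hysteretic element is rarely exposed to the applied input alone. Demagnetizing fields, depolarizing fields and elastic loads feed the outputs back, so the local amplitudes are not those in \eqref{eq:train} and depend on the unknown material. We show in this section that exponential accuracy is retained without any change to the train. Consider the network
\begin{equation}\label{eq:network}
v=cu+Ky,\qquad y_i=\mathcal P_i(v_i),\quad i=1,\dots,m,
\end{equation}
with a scalar input $u$, a vector $c\in\R^m$ and a matrix $K\in\R^{m\times m}$. It starts from the virgin state with $u=0$, and by a solution we mean one with continuous, piecewise monotone $v_i$. We make two assumptions.
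\begin{enumerate}
\item[(A1)] Each $\mu_i$ is symmetric, integrable on $P$, and real-analytic on an open set containing $P$. The numbers $2\int_{\beta_1}^{\alpha}\mu_i(\alpha,\beta)\dd\beta$, for $\beta_1\le\alpha$, lie in a compact interval $\Gamma_i$.
\item[(A2)] Let $\mathcal D$ be the set of diagonal matrices $D$ with $D_{ii}\in\Gamma_i$. For every $D\in\mathcal D$, the matrix $\Id-KD$ is invertible and all entries of $(\Id-KD)^{-1}c$ are positive.
\end{enumerate}
The interval $\Gamma_i$ contains zero and the slopes of all ascending branches of $\mathcal P_i$. By symmetry it also contains those of all descending branches. It is the counterpart of the sector bounds in \cite{VJP}.

Symmetric Gaussian weights satisfy (A1). If $c$ has positive entries, then (A2) holds for all sufficiently small $K$. If moreover $\mu_i\ge0$ and $\Gamma_i=[0,\ell_i]$, it holds in two further cases. The first is $K\ge0$ entrywise, with $K\operatorname{diag}(\ell_i)$ of spectral radius less than one, by the Neumann series. The second is $K=-c\kappa^\top$ with $\kappa\ge0$ of any size, because then $(\Id-KD)^{-1}c=c/(1+\kappa^\top Dc)$. For $m=1$, \eqref{eq:network} is the moving Preisach model \cite{DellaTorre}.

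\begin{lemma}\label{lem:monotone}
Under (A1) and (A2), the network has a unique solution. On a time interval where $u$ is monotone, every $v_i$ is monotone in the same direction, so that $y_i=g_i(v_i)$ for the corresponding branch $g_i$ of $\mathcal P_i$. If $\hat v-Kg(\hat v)=c\hat u$, then on that interval every entry of $v-\hat v$ has the sign of $u-\hat u$.
\end{lemma}

\begin{proof}
Let $g_i$ be the branch that starts from the current state in the direction of $u$, extended by a constant in the other direction. Its difference quotients lie in $\Gamma_i$. Hence, for any $v$ and $\hat v$, there is $D\in\mathcal D$ with
\[
\big(v-Kg(v)\big)-\big(\hat v-Kg(\hat v)\big)=(\Id-KD)(v-\hat v).
\]
As $\mathcal D$ is compact, the map $v\mapsto v-Kg(v)$ is injective with a Lipschitz inverse. Its image is closed, and it is open by invariance of domain, so the map is a bijection of $\R^m$. Let $v(t)$ be the preimage of $cu(t)$. The identity gives $v-\hat v=(\Id-KD)^{-1}c\,(u-\hat u)$. This proves the last claim and the monotonicity of $v$, and therefore $v$ is a solution. The increments of any other solution satisfy a relation of the same form on each subinterval where all its components are monotone. That solution also moves in the direction of $u$, and so it coincides with $v$.
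\end{proof}

Let $y^\circ(r)$ be the output left by one pulse of amplitude $r$ applied to the virgin network. In particular, $y^\circ(0)=0$.

\begin{theorem}\label{thm:network}
Assume (A1) and (A2). There are $C,\lambda>0$, depending only on the network, with the following property. After any input with $|u|\le1$ that ends at zero, and for all $n\ge1$ and $r\in[0,1)$, the output $y$ at the end of the Chebyshev train \eqref{eq:train} satisfies
\[
|y-y^\circ(r)|\le Ce^{-\lambda n}.
\]
\end{theorem}

\begin{proof}
The outputs are bounded, so it suffices to consider large $n$. Below, $C$ denotes constants that depend only on the network. We derive a recursion for the local peaks, show that they follow an analytic periodic curve up to an exponentially small error, and apply Lemma~\ref{lem:alias} along that curve.

\emph{Step 1: the recursion.} For real $b,b'$ with $b+b'\ge0$, put
\[
F_i(b,b')=2\iint_{-b'\le\beta\le\alpha\le b}\mu_i(\alpha,\beta)\dd\alpha\dd\beta .
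\]
This function is symmetric in $(b,b')$, vanishes for $b+b'=0$, and has both partial derivatives in $\Gamma_i$. Mapping the triangle of integration affinely onto a fixed triangle shows that $F_i$ extends analytically across $b+b'=0$. We apply $F=(F_i)$ to vectors componentwise and define
\[
H(b,b'):=b+b'-KF(b,b').
\]
When the input rises from the virgin state to a value $a\in[0,1]$, the vector $v$ reaches a value $B(a)\ge0$, with output $\frac12F(B(a),B(a))$. Thus $H(B(a),B(a))=2ca$.

As long as $|v_i|\le B_i(1)$ has held in the past, every ascending branch of $\mathcal P_i$ reaches the virgin output $\frac12F_i(B_i(1),B_i(1))$ at $B_i(1)$, and every descending branch reaches the opposite output at $-B_i(1)$. Apply Lemma~\ref{lem:monotone} with $(\hat v,\hat u)=\pm(B(1),1)$ to the monotone pieces of the input in turn. It follows that $|v_i|\le B_i(1)$ at all times, and that $v=\pm B(1)$ whenever $u=\pm1$.

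Let $(-1)^{n-k}b_k$ and $(-1)^{n-k}Y_k$ be the values of $v$ and $y$ at the peak of the $k$-th pulse. We use the index $k=n+1$, with $a_{n+1}=0$, for the end of the train. We have just shown that $b_0=B(1)$ and $Y_0=\frac12F(b_0,b_0)$. Set $a_{-1}=a_0$, $b_{-1}=b_0$ and $Y_{-1}=Y_0$.

Between two consecutive peaks the input is monotone, so $b_{j-1}+b_j\ge0$. We claim that the swing from peak $j-1$ to peak $j$ switches, in each operator, exactly the relays whose two thresholds lie between these peaks. If this holds for the previous swing, then the branches leaving peak $j-1$ return to the input and output values of peak $j-2$. For $j=1$, this return property was shown above. Since $a_j\le a_{j-2}$, Lemma~\ref{lem:monotone} gives $b_j\le b_{j-2}$, which proves the claim for the present swing. Using also $b_k=ca_k+KY_k$, we obtain
\begin{equation}\label{eq:recursion}
Y_{j-1}+Y_j=F(b_{j-1},b_j),\qquad H(b_{j-1},b_j)=c\,(a_{j-1}+a_j),\qquad0\le j\le n+1 .
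\end{equation}
For $j\le n$, the last right side equals $2cA(jh)$ by \eqref{eq:sum}.

We also need a stability estimate. Let $(b,b')$ and $(\hat b,\hat b')$ lie in a fixed bounded set, with $b+b'\ge0$, $\hat b+\hat b'\ge0$ and $H(b,b')=H(\hat b,\hat b')$. Put $e=b-\hat b$ and $e'=b'-\hat b'$. The mean value theorem, applied to each $F_i$, gives $D_1,D_2\in\mathcal D$ with $(\Id-KD_1)e+(\Id-KD_2)e'=0$. Equivalently,
\[
e'=-e+(\Id-KD_2)^{-1}K(D_1-D_2)e .
\]
The two partial derivatives of $F_i$ agree on the diagonal, so the entries of $D_1-D_2$ are bounded by $C(|\hat b-\hat b'|+|e|+|e'|)$. Hence
\begin{equation}\label{eq:stability}
|e'|\le C|e|,\qquad|e'|\le\big(1+C|\hat b-\hat b'|+C|e|\big)|e| .
\end{equation}

\emph{Step 2: one swing.} Consider the equation
\[
H(p-q,p+q)=2ca
\]
for the unknown $p$. For $q=0$ and $a\in[0,1]$ it has the solution $p=B(a)$, where its derivative in $p$ is $2(\Id-KD)$ with $D\in\mathcal D$. By the implicit function theorem and compactness, this solution extends to a bounded holomorphic function $p=\Psi(a,q)$, defined for $a$ in a complex neighborhood of $[0,1]$ and $q$ in a small ball of $\C^m$.

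By local uniqueness, $\Psi$ is real for real arguments, $\Psi(a,-q)=\Psi(a,q)$, and $\Psi(0,q)=0$. Moreover $\partial_a\Psi(a,0)=(\Id-KD)^{-1}c>0$ on $[0,1]$. After shrinking the domain, we therefore have $\Psi(a,q)\ge0$ for $a\in[0,1]$ and real $q$. Evenness gives $\partial_q\Psi(a,0)=0$, so we may also assume that
\begin{equation}\label{eq:quadratic}
|\Psi(a,q)-\Psi(a,q')|\le C(|q|+|q'|)\,|q-q'| ,
\end{equation}
and that $F$ is holomorphic and bounded near all pairs formed from $\Psi(a,q)\pm q$.

\emph{Step 3: a periodic curve of swings.} Choose $\sigma>0$ such that $A(\theta)$ lies in the domain of $\Psi$ for $|\im\theta|\le2\sigma$ and all $r$. Let $X$ be the space of bounded, holomorphic, $2\pi$-periodic functions from the strip $|\im\theta|<\sigma$ to $\C^m$ that are real on $\R$, with the supremum norm. Define
\[
(\mathcal Tf)(\theta)=\sum_{|l|\le N/2}i\tan(lh/2)\,\hat f_l\,e^{il\theta}.
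\]
This operator maps even elements of $X$ to odd ones. In the sum, $|\tan(lh/2)|\le\min\{1,|l|h\}$. The Cauchy--Schwarz and Bessel inequalities on each horizontal line give $\|\mathcal T\|\le\sqrt{N+1}$. The Fourier coefficients of $\Psi(A(\cdot),0)$ are $O(e^{-2\sigma|l|})$, so $\|\mathcal T\Psi(A,0)\|\le C_0h$ for a constant $C_0$.

On the set of odd $q\in X$ with $\|q\|\le2C_0h$, the map $q\mapsto\mathcal T\Psi(A,q)$ has Lipschitz constant at most $Ch\sqrt{N+1}$, by \eqref{eq:quadratic}. For large $n$ this is at most $\frac12$. The map then sends the set into itself and has a fixed point $q$. The function $p=\Psi(A,q)$ is even, and $\|p\|\le C$.

Since $q=\mathcal Tp$ and $1+i\tan(lh/2)=e^{ilh}\big(1-i\tan(lh/2)\big)$, the function $(p+q)(\theta)-(p-q)(\theta+h)$ has no Fourier modes with $|l|\le N/2$. Its other coefficients are $(1-e^{ilh})\hat p_l$. Thus, for real $\theta$,
\begin{equation}\label{eq:mismatch}
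\big|(p+q)(\theta)-(p-q)(\theta+h)\big|\le C\delta_n,\qquad\delta_n:=e^{-\sigma N/2}.
\end{equation}

\emph{Step 4: the true peaks follow the curve.} Put $p_j=p(jh)$ and $q_j=q(jh)$. As $q$ is odd and periodic, $q_0=q_N=0$, and therefore $p_0=B(1)$ and $p_N=B(r)$. Define
\[
e_j=b_{j-1}-(p_j-q_j)\quad(0\le j\le N),\qquad e_j'=b_j-(p_j+q_j)\quad(0\le j\le n).
\]
For $j\le n$, the pairs $(b_{j-1},b_j)$ and $(p_j-q_j,p_j+q_j)$ have non-negative sums and the same value $2cA(jh)$ of $H$. By \eqref{eq:stability} and \eqref{eq:mismatch},
\[
e_0=0,\qquad|e_{j+1}|\le\big(1+Ch+C|e_j|\big)|e_j|+C\delta_n .
\]
As long as $|e_j|\le h$, this implies $|e_{j+1}|\le CN\delta_n$, because $(1+Ch)^N$ is bounded. For large $n$ we have $CN\delta_n\le h$. By induction, all $e_j$ and $e_j'$ are $O(N\delta_n)$. In particular, $b_n-B(r)=e_N=O(N\delta_n)$.

\emph{Step 5: the output.} Put
\[
W(b,b')=F(b,b')-\tfrac12F(b,b)-\tfrac12F(b',b'),\qquad Z_k=Y_k-\tfrac12F(b_k,b_k)\quad(0\le k\le n).
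\]
By Step 4, all arguments that occur lie in the domain of the analytic extension of $F$. We have $Z_0=0$, and \eqref{eq:recursion} gives $Z_{j-1}+Z_j=W(b_{j-1},b_j)$. Therefore
\[
(-1)^nZ_n=\sum_{j=1}^n(-1)^jW(b_{j-1},b_j)=\sum_{j=1}^n(-1)^jG(jh)+O(N^2\delta_n),
\]
where now $G=W(p-q,p+q)$. This function is holomorphic and uniformly bounded in the strip. It is even because $W$ is symmetric, and it vanishes at $0$ and $\pi$ because $q$ does. Lemma~\ref{lem:alias} gives $Z_n=O(N^2\delta_n)$.

Thus $(b_n,Y_n)$ is within $O(N^2\delta_n)$ of $\big(B(r),\frac12F(B(r),B(r))\big)$, which are the values at the peak of the single pulse $r$ applied to the virgin network. The final descent from $r$ to zero obeys \eqref{eq:recursion} with $j=n+1$. The descent of the single pulse obeys the same two equations, by Step 1 with the amplitude bound $r$ in place of $1$. The first inequality in \eqref{eq:stability} now gives $|y-y^\circ(r)|\le CN^2\delta_n$, and the theorem follows for any $\lambda<\sigma/2$.
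\end{proof}

\section{NUMERICAL EXAMPLE}\label{sec:example}

We compare the Chebyshev train with the linear envelope $a_k=1-k/n$, for $r=0$ and the weight $\nu=e^{-z(\xi+\eta)}$ with $z>0$. Both remnants are available in closed form, because $S(a,a')=z^{-2}(e^{-za}-e^{-za'})^2$. For the linear envelope, \eqref{eq:error} is a geometric sum, and
\[
\frac{|\gamma|}{\gamma^\circ(1)}=\Big(1-\frac1{\cosh(z/n)}\Big)\frac{1-(-1)^ne^{-2z}}{(1-e^{-z})^2},
\]
which is of exact order $n^{-2}$. For the Chebyshev train, the terms $e^{-2za}$ and $e^{-2za'}$ together contribute nothing to the coefficients $\hat G_{lN}$ with odd $l$, since $\cos(lNh/2)=0$. By \eqref{eq:sum}, the remaining term is $-2z^{-2}e^{-z(1+\cos\theta)}$. Lemma~\ref{lem:alias} then gives
\[
\frac{|\gamma|}{\gamma^\circ(1)}=\frac{N}{\sinh^2(z/2)}\big(I_N(z)+I_{3N}(z)+I_{5N}(z)+\cdots\big),
\]
where $I_l$ is the modified Bessel function. Table~\ref{tab:example} evaluates these formulas for $z=5$. The linear envelope needs about $13\,000$ pulses to match $15$ Chebyshev pulses.

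\begin{table}[h]
\centering
\caption{Remnant after $n$ pulses, relative to $\gamma^\circ(1)$, for $z=5$}
\label{tab:example}
\begin{tabular}{lcccc}
\hline
 & $n=5$ & $n=10$ & $n=15$ & $n=20$\\
\hline
Linear & $3.6\times10^{-1}$ & $1.1\times10^{-1}$ & $5.4\times10^{-2}$ & $3.1\times10^{-2}$\\
Chebyshev & $1.3\times10^{-1}$ & $3.0\times10^{-4}$ & $7.0\times10^{-8}$ & $3.4\times10^{-12}$\\
\hline
\end{tabular}
\end{table}

In practice, the precision of the amplifier sets a floor under these values, but that floor does not grow with $n$. On each line $\alpha-\beta=\text{const}$, the position of the interface is the output of a play operator, which is non-expansive in the supremum norm \cite{BrokateSprekels}. Amplitude errors of size at most $\epsilon$ within the operating range therefore affect relays of total area at most $2\epsilon$, and they change the remnant by at most $4\epsilon\sup|\nu|$.

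\section{CONCLUSIONS}

We have determined, up to constant factors, how accurately $n$ pulses can demagnetize an unknown symmetric Preisach operator with a $C^s$ or analytic weighting function. One explicit train attains all these rates. It also reproduces the virgin remnant curve without a sensor, and it remains exponentially accurate in networks satisfying (A1) and (A2). The results concern the remnant output of scalar rate-independent models; the interface itself remains a staircase. They do not cover eddy currents, creep or vector hysteresis. For non-symmetric materials, such as the butterfly material in \cite{VJP,Huisman}, the worst-case open-loop error over $C^1$ weights is of order $n^{-2}$, and no envelope improves this order.

\begin{thebibliography}{99}

\bibitem{Mayergoyz} I. D. Mayergoyz, \emph{Mathematical Models of Hysteresis and Their Applications}. Elsevier, 2003.

\bibitem{BrokateSprekels} M. Brokate and J. Sprekels, \emph{Hysteresis and Phase Transitions}. Springer, 1996.

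\bibitem{Torres} D. Torres, J. Zhang, S. Dooley, X. Tan, and N. Sep\'ulveda, ``Hysteresis-based mechanical state programming of MEMS mirrors,'' \emph{J. Microelectromech. Syst.}, vol.~27, 2018.

\bibitem{VJP} M. A. Vasquez-Beltran, B. Jayawardhana, and R. Peletier, ``Recursive algorithm for the control of output remnant of Preisach hysteresis operator,'' \emph{IEEE Control Syst. Lett.}, vol.~5, 2021; arXiv:2007.05866.

\bibitem{Keulen} J. R. Keulen and B. Jayawardhana, ``Newton and secant methods for iterative remnant control of Preisach hysteresis operators,'' \emph{IEEE Control Syst. Lett.}, vol.~8, 2024.

\bibitem{Huisman} R. Huisman \emph{et al.}, ``High pixel number deformable mirror concept utilizing piezoelectric hysteresis for stable shape configurations,'' arXiv:2008.09338, 2020.

\bibitem{Langvagen} S. E. Langvagen, ``State-space representation of hysteresis systems exhibiting the return point memory,'' arXiv:1701.00727, 2017.

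\bibitem{Thiel} F. Thiel \emph{et al.}, ``Demagnetization of magnetically shielded rooms,'' \emph{Rev. Sci. Instrum.}, vol.~78, 035106, 2007.

\bibitem{Altarev} I. Altarev \emph{et al.}, ``Minimizing magnetic fields for precision experiments,'' arXiv:1501.07408, 2015.

\bibitem{Butterfly} B. Jayawardhana \emph{et al.}, ``Modeling and analysis of butterfly loops via Preisach operators and its application in a piezoelectric material,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.

\bibitem{DeVoreLorentz} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.

\bibitem{TrefethenWeideman} L. N. Trefethen and J. A. C. Weideman, ``The exponentially convergent trapezoidal rule,'' \emph{SIAM Rev.}, vol.~56, pp.~385--458, 2014.

\bibitem{Padua} L. Bos, M. Caliari, S. De Marchi, M. Vianello, and Y. Xu, ``Bivariate Lagrange interpolation at the Padua points: the generating curve approach,'' \emph{J. Approx. Theory}, vol.~143, pp.~15--25, 2006.

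\bibitem{Neishtadt} A. I. Neishtadt, ``The separation of motions in systems with rapidly rotating phase,'' \emph{J. Appl. Math. Mech.}, vol.~48, pp.~133--139, 1984.

\bibitem{HobbyRice} C. R. Hobby and J. R. Rice, ``A moment problem in $L_1$ approximation,'' \emph{Proc. Amer. Math. Soc.}, vol.~16, pp.~665--670, 1965.

\bibitem{Karasev} R. N. Karasev, E. Rold\'an-Pensado, and P. Sober\'on, ``Measure partitions using hyperplanes with fixed directions,'' arXiv:1408.4830, 2014.

\bibitem{Timan} A. F. Timan, \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.

\bibitem{DellaTorre} E. Della Torre, \emph{Magnetic Hysteresis}. IEEE Press, 1999.

\end{thebibliography}
\end{document}
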